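# Local Flatness of Sinkhorn Plans: Sharp Polynomial Spectral Bounds for Feature-Parameterized Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Li, Gong, Li and Liu base their theory of feature-parameterized inverse optimal transport (IOT) on a singular-value bound proportional to the smallest entry $\pi_{\min}$ of the entropic plan. This entry is exponentially small in $1/\varepsilon$, as are the general curvature bounds in earlier work. **We show that for smooth features the true dependence is polynomial, down to the squared resolution of the state space, and we determine the exponent.**

T1 (polynomial spectral bound): let the marginals be spread out in $\mathbb R^d$ at resolution $h$, and let the mixed derivatives of the features up to order $m$ determine the parameter. For bounded parameters, the curvature is at least $c\,\varepsilon^{m-1}e^{-Ch^2/\varepsilon}$, uniformly in the number of states. Every identifiable analytic family has a finite $m$, and absolutely continuous marginals have $h=0$. No twist condition or regularity of a transport map is needed.

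T2 (sharpness): the exponent $m-1$ and the crossover at $\varepsilon\asymp h^2$ are optimal.

T3 (two-sided sandwich): for arbitrary features on $K$ states, the level sets of the plan determine its sensitivity operator up to a factor $2K^3$, and this order is optimal. The bound of Dong et al. is a special case.

T4 (consequences): we obtain stability without compactness, global convergence, and upper and lower estimation bounds. When $m=2$ and $h^2\lesssim\varepsilon\le1$, the inverse map on the unit ball is Lipschitz in total variation uniformly in $\varepsilon$.

O5 (misspecification): the cross-entropy projection, conjectured to be Hölder continuous, can be discontinuous.

**Dependency structure.** T1 rests on the two lemmas of Section 3. T2 and T4 use T1. T3 and O5 are independent of it.

## 1. Introduction

**The problem.** In feature-parameterized IOT, one observes the entropic plan $\pi_\theta$ of a cost $\mathcal C_\theta=-\theta^\top\varphi$ and wants to recover $\theta$. Two matrices measure the difficulty. One is the Jacobian $\mathcal J_\theta$ of the transition operator. The other is the curvature $\mathcal I_\theta$, which is the Jacobian of the feature moments. Dong et al. [1] prove

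$$
\sigma_{\min}(\mathcal J_\theta)\ge\frac{\pi_{\min}}{a_{\max}\varepsilon}\sqrt{\lambda_{\min}(\Sigma)},\qquad
\lambda_{\min}(\mathcal I_\theta)\ge\frac{\pi_{\min}}{\varepsilon}\lambda_{\min}(\Sigma),\tag{1.1}
$$

where $a$ is the source marginal and $\Sigma$ is the Gram matrix of the features modulo row and column functions. Their stability and convergence constants come from (1.1). Unless the cost is a row function plus a column function, $\pi_{\min}\le e^{-c/\varepsilon}$. These constants therefore deteriorate exponentially.

**Core contribution: a polynomial spectral bound.** Under the hypotheses of Theorem 4.1, for $|\theta|\le1$ and $\varepsilon\le1$, we prove

$$
\boxed{\ \sigma_{\min}(\mathcal J_\theta)\ge\frac{c\,\varepsilon^{m/2-1}}{Ka_{\max}}\,e^{-Ch^2/\varepsilon},\qquad
\lambda_{\min}(\mathcal I_\theta)\ge c\,\varepsilon^{m-1}e^{-Ch^2/\varepsilon}.\ }\tag{1.2}
$$

On a uniform grid, $Ka_{\max}=1$ and $h=K^{-1/d}$. Exponential ill-conditioning thus begins only below $\varepsilon\asymp K^{-2/d}$. For bilinear features $m=2$, and $\sigma_{\min}(\mathcal J_\theta)$ is bounded below by a constant above this threshold.

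**Overview of the method.** The entry $\pi_{\min}$ sits where the plan has almost no mass, so we work instead on boxes that carry mass. Most of the plan lies on boxes of side about $\sqrt\varepsilon$ on which its density varies by a bounded factor. On such a box, the source and target are independent up to that factor. A difference over the corners of a random rectangle then cancels the unknown potentials and retains the mixed derivatives of the features.

**Comparison with classical IOT work.** Convexity of the likelihood goes back to Dupuy and Galichon [5]. Removing potentials by cross ratios is classical, and is used for IOT by Chiu, Wang and Shafto [6]. Our concern is the size of the curvature.

**Recent IOT progress.** The closest general bounds that we know are (1.1) and those of Andrade, Peyré and Poon. Their sample-size condition contains $\exp(C\|\theta\|_1/\varepsilon)$ [2], and their convexity modulus has order $\varepsilon^{-1}e^{-M/\varepsilon}$ [3]. For Gaussian marginals and bilinear costs, [2] computes the Hessian and its small-$\varepsilon$ behavior explicitly.

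Peyré, Poon and Tron [4] study the unregularized curvature under twist and regularity assumptions. For bilinear costs satisfying a spanning condition, they obtain curvature transverse to rescaling. Theorem 4.1 treats the entropic problem in every direction, for general features and rough or discrete marginals.

**Difference from existing work.** Polynomial curvature bounds in the dual potentials, with the cost fixed, are due to Delalande [8] and Chizat, Delalande and Vaškevičius [9]. The matrix $\mathcal I_\theta$ is the Schur complement left after eliminating the potentials, so those results do not bound it from below.

Several of our tools are borrowed. The first step of Lemma 3.1 is a discrete form of the integrated Alexandrov estimate of Carlier, Pegon and Tamanini [7]. Lemma 3.2 uses a qualitative form of polynomial anticoncentration [15]. Estimate (5.2) follows Stromme [10]. Theorem 6.1 draws on Vaidya's spanning-tree preconditioners (see [11]), fundamental-cycle estimates [12] and layering by weight [13]. The estimator in Section 7 is that of Yatracos [14].

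**Strength of the claims.** T1 requires geometric structure that [1] does not assume, and its constants depend on the dimension in an unspecified way. T3 needs nothing beyond the setting of [1]. We prove optimality of the exponent for $\mathcal I_\theta$, but do not claim it for the Euclidean singular value in (1.2). The estimator in T4 uses known marginals, as in [1], and is not computationally efficient.

**Open problems.** We leave open the exact exponent for each nonsymmetric instance and the dependence of the constants on $d$.

**Notation.** For $v\in\mathbb R^F$, write $\varphi_v=v^\top\varphi$. Unmarked vector norms are Euclidean. We use $\mathrm{TV}(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$ and

$$\beta=1+|\theta|/\varepsilon .$$

Positive constants $c,C$ may change from line to line.

## 2. Preliminaries

**Entropic optimal transport.** The plan $\pi_\theta$ minimizes $\int\mathcal C_\theta\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)$ over couplings of $\mu$ and $\nu$. For a bounded measurable cost, it has a density

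$$
p(x,y)=\exp\big(\varphi_\theta(x,y)/\varepsilon-f(x)-g(y)\big)\tag{2.1}
$$

with respect to $\mu\otimes\nu$, with $f,g$ bounded. It is the only coupling with a density of this form [16].

**The gauge space and the curvature.** Let $\mathcal G$ be the space of functions $u(x)+u'(y)$ with $u,u'$ real and measurable. Define the symmetric matrix $\mathcal I_\theta$ by

$$
v^\top\mathcal I_\theta v=\frac1\varepsilon\inf_{G\in\mathcal G}\int(\varphi_v-G)^2\,d\pi_\theta .\tag{2.2}
$$

**Finite state spaces.** Suppose that $\mu,\nu$ have $K\ge2$ atoms each, with positive weights $a_i,b_j$. The transition operator is $Q_\theta(i,j)=\pi_{ij}/a_i$, and $\mathcal J_\theta$ is its Jacobian. Let $\Phi$ be the $K^2\times F$ feature matrix. Let $\mathcal T=\mathcal G^\perp$ be the arrays with zero row and column sums, and put $\Sigma=\Phi^\top\mathbb P_{\mathcal T}\Phi$.

For an array $w$, let $\rho_w=w-G$ be its residual after $\pi$-weighted least-squares projection onto $\mathcal G$. Set $(Sw)_{ij}=\pi_{ij}(\rho_w)_{ij}$. Then $S$ is symmetric, vanishes on $\mathcal G$, takes values in $\mathcal T$, and satisfies $w^\top Sw=\sum\pi_{ij}(\rho_w)_{ij}^2$.

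The plan is smooth in $\theta$ [1, Section 3.1]. By (2.1), $\varepsilon\,\partial_v\log\pi=\Phi v-G$ for some $G\in\mathcal G$. The constraint $\partial_v\pi\in\mathcal T$ is the normal equation for $G$. Hence

$$
\partial_v\pi_\theta=\frac{S\Phi v}{\varepsilon},\qquad
\mathcal J_\theta=\frac{R_aS\Phi}{\varepsilon},\qquad
\nabla_\theta(\Phi^\top\pi_\theta)=\frac{\Phi^\top S\Phi}{\varepsilon}=\mathcal I_\theta,\tag{2.3}
$$

where $R_a$ divides row $i$ by $a_i$. This is the Sinkhorn linearization of [1].

**The geometric setting.** Except in Sections 6 and 8, $\mu$ and $\nu$ are probability measures on $\Omega=[0,1)^d$, possibly finitely supported. Cubes are axis-parallel and half-open.

**Assumption 2.1 (Smooth features).** For an integer $m\ge2$, the map $\varphi$ is $C^{m+1}$ near $[-1,2]^{2d}$. On that set, $\|D^k\varphi_v\|_{\rm op}\le|v|$ for all $v$ and $0\le k\le m+1$.

Any $C^{m+1}$ family defined near $[0,1]^{2d}$ takes this form after a cutoff and multiplication by a constant.

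**Assumption 2.2 (Resolution).** There are $A>0$, $h\ge0$ and Borel sets $X_0,Y_0\subset\Omega$ such that $\mu_0=\mu|_{X_0}$ and $\nu_0=\nu|_{Y_0}$ give mass at most $As^d$ to every cube of side $s\ge h$.

Unless stated otherwise, $X_0=Y_0=\Omega$. The uniform distribution on a grid of spacing $h$ satisfies the assumption with $A=2^d$. Absolutely continuous marginals satisfy it with $h=0$, taking $X_0,Y_0$ to be the sets where the densities are at most $A$.

**The mixed-derivative Gram matrix.** In place of $\Sigma$ we use

$$
\Sigma_m(\pi)=\int_{X_0\times Y_0}\Gamma_m\,d\pi,\qquad
\Gamma_m=\sum_{\substack{\alpha,\alpha'\ne0\\|\alpha|+|\alpha'|\le m}}
(\partial_x^\alpha\partial_y^{\alpha'}\varphi)(\partial_x^\alpha\partial_y^{\alpha'}\varphi)^\top .\tag{2.4}
$$

## 3. Local Flatness and Rectangle Differences

### 3.1 The extended potentials

Put $\psi=\varphi_\theta/\varepsilon$. Its first two derivatives have norm at most $\beta$. The marginal equations read

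$$
f(x)=\log\int e^{\psi(x,y)-g(y)}d\nu(y),\qquad g(y)=\log\int e^{\psi(x,y)-f(x)}d\mu(x).
$$

We use them to define $f$ and $g$ everywhere on $[-1,2]^d$, and extend $p$ by (2.1). For all $x,y\in[-1,2]^d$ we then have

$$
\int p(x,\cdot)\,d\nu=\int p(\cdot,y)\,d\mu=1.\tag{3.1}
$$

The functions $f,g$ are $C^1$ and $\beta$-Lipschitz. Each function $\psi(\cdot,y)+\frac\beta2|\cdot|^2$ is convex. By Hölder's inequality, $\tilde f=f+\frac\beta2|\cdot|^2$ is convex too. The same holds for $g$.

### 3.2 Most of the mass lies on flat boxes

Write $\pi_0$ for the restriction of $\pi_\theta$ to $X_0\times Y_0$. Its marginals are dominated by $\mu_0$ and $\nu_0$.

**Lemma 3.1 (Local flatness).** Suppose Assumptions 2.1 and 2.2 hold. Let $0<\eta<1$, and let $r=1/N$ with $N$ an integer and $h\le r\le1/(2d)$. Partition $\Omega$ into cubes of side $r$. After discarding boxes of total $\pi_0$-mass at most $\eta$, every remaining box $U\times V$ satisfies

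$$
\mu_0(U),\ \nu_0(V)\ge\frac{\eta r^d}{6},\qquad
\sup_{U\times V}\log p-\inf_{U\times V}\log p\le C(1+\beta r^2),
$$

where $C$ depends only on $d,A,\eta$.

**Proof.** *Step 1: the potentials are nearly affine on most cubes.* Put $R=2dr\le1$. For a cube $U$ with center $z$, define

$$
\delta_U=\sum_{k=1}^d\big[\tilde f(z+Re_k)+\tilde f(z-Re_k)-2\tilde f(z)\big]\ge0 .
$$

Consider a line of centers $z_j=z_1+(j-1)re_k$, $1\le j\le N$, continued up to $j=N+2d$. Let $\Delta_j=\tilde f(z_j)-\tilde f(z_j-Re_k)$. Since $|\partial_k\tilde f|\le3\beta$, we have $|\Delta_j|\le3\beta R$. The second differences in direction $e_k$ along this line sum to

$$
\sum_{j=1}^N(\Delta_{j+2d}-\Delta_j)\le4d\cdot3\beta R=24d^2\beta r .
$$

There are $dr^{1-d}$ lines, and $\mu_0(U)\le Ar^d$. Therefore

$$\sum_U\mu_0(U)\,\delta_U\le24d^3A\beta r^2 .$$

Call $U$ regular if $\delta_U\le144d^3A\beta r^2/\eta$ and $\mu_0(U)\ge\eta r^d/6$. Each condition fails on $\mu_0$-mass at most $\eta/6$. Define regular cubes $V$ in the same way, using $g$ and $\nu_0$. Discarding all boxes with an irregular factor costs at most $2\eta/3$.

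The function $\tilde f(x)-\tilde f(z)-\nabla\tilde f(z)\cdot(x-z)$ is convex and nonnegative. Its values at the points $z\pm Re_k$ sum to $\delta_U$. It therefore lies in $[0,\delta_U]$ on their convex hull, which contains the concentric cube $3U$.

Thus, for regular $U$, the function $f$ is within $C\beta r^2$ of an affine function on $3U$. Apply the same argument to $g$, and Taylor's theorem to $\psi$. For regular $U,V$, we obtain an affine function $\Lambda$ such that

$$
|\log p-\Lambda|\le C\beta r^2\quad\text{on }3U\times3V.\tag{3.2}
$$

*Step 2: the affine part has small slope.* Let $\zeta$ be one of the $4d$ vectors $\pm re_k$ in $\mathbb R^{2d}$. It moves only one of $x$ and $y$, so (3.1) gives

$$
\int\frac{p((x,y)+\zeta)}{p(x,y)}\,d\pi_\theta=\iint p((x,y)+\zeta)\,d\mu\,d\nu=1 .
$$

By Markov's inequality, all $4d$ ratios are at most $12d/\eta$ outside a set of $\pi_\theta$-mass at most $\eta/3$. Discard the boxes contained in this exceptional set.

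Each remaining box has a point at which all the ratio bounds hold. Applying (3.2) at that point and its translates yields

$$r|\partial_k\Lambda|\le\log(12d/\eta)+C\beta r^2,\qquad 1\le k\le2d.$$

Together with (3.2), this bounds the oscillation of $\log p$ on the box. ∎

### 3.3 Rectangle differences of polynomials

Define

$$\Box w(x,x',y,y')=w(x,y)-w(x',y)-w(x,y')+w(x',y').$$

This operator vanishes on $\mathcal G$. For a polynomial $P(x,y)$, let $\|P\|_{\rm mix}$ be the Euclidean norm of the coefficients of the monomials $x^\alpha y^{\alpha'}$ with $\alpha,\alpha'\neq0$.

**Lemma 3.2.** Given $d,m,A'$, there are $c_1>0$ and an integer $n_0\ge1$ with the following property. Let $\bar\mu,\bar\nu$ be probability measures on $\Omega$ giving mass at most $A'n_0^{-d}$ to every cell of the grid of side $1/n_0$. Let $X,X'\sim\bar\mu$ and $Y,Y'\sim\bar\nu$ be independent. Then every polynomial $P$ of degree at most $m$ satisfies

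$$\Pr\big(|\Box P(X,X',Y,Y')|\ge c_1\|P\|_{\rm mix}\big)\ge\tfrac12 .$$

**Proof.** We may assume that $P$ has only mixed monomials and that $\|P\|_{\rm mix}=1$. These polynomials form a compact set. Each $\Box P$ is nonzero, because $\Box P(x,0,y,0)=P(x,y)$.

We claim that

$$\sup_P\ \mathrm{Leb}\big(\Omega^4\cap\{|\Box P|\le t\}\big)\longrightarrow0\qquad(t\downarrow0).$$

Suppose that $P_j\to P$ and $t_j\to0$. For each $\delta>0$, the set $\Omega^4\cap\{|\Box P_j|\le t_j\}$ is eventually contained in $\Omega^4\cap\{|\Box P|\le\delta\}$. The measure of the latter tends to zero with $\delta$, since a nonzero polynomial has a null zero set. Compactness gives the claim.

Choose $c_1$ so that the supremum at $t=2c_1$ is at most $1/(2A'^4)$. Choose $n_0$ so that every $\Box P$ varies by at most $c_1$ on each grid cell of side $1/n_0$ in $\Omega^4$.

A cell meeting $\{|\Box P|<c_1\}$ is then contained in $\{|\Box P|\le2c_1\}$. Its probability is at most $A'^4$ times its volume. Summing over these cells proves the lemma. ∎

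## 4. T1: The Polynomial Spectral Bound

### 4.1 Statement

**Theorem 4.1.** Given $d,m,A$ and $\tau>0$, there are $c,C,h_0>0$, depending only on these four numbers, with the following property. Suppose Assumptions 2.1 and 2.2 hold with $h\le h_0$. Let $\theta\in\mathbb R^F$ and $\varepsilon>0$ satisfy $\Sigma_m(\pi_\theta)\succeq\tau I$. Then, for all $v\in\mathbb R^F$ and $G\in\mathcal G$,

$$
\pi_\theta\big\{|\varphi_v-G|\ge c\,\beta^{-m/2}|v|\big\}\ge c\,e^{-C\beta h^2}.\tag{4.1}
$$

Moreover,

$$
\boxed{\ \lambda_{\min}(\mathcal I_\theta)\ge c\,\frac{\varepsilon^{m-1}}{(\varepsilon+|\theta|)^m}\,e^{-C\beta h^2}.\ }\tag{4.2}
$$

If both marginals are supported on $K$ states, then also

$$
\boxed{\ \sigma_{\min}(\mathcal J_\theta)\ge\frac{c}{Ka_{\max}}\,\frac{\varepsilon^{m/2-1}}{(\varepsilon+|\theta|)^{m/2}}\,e^{-C\beta h^2}.\ }\tag{4.3}
$$

### 4.2 Proof

Take $|v|=1$ and put $w=\varphi_v$. Let $D$ be the number of terms in $\Gamma_m$. The function $j=v^\top\Gamma_mv$ takes values in $[0,D]$ and is $2D$-Lipschitz. Since $\int j\,d\pi_0\ge\tau$,

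$$
\pi_0\{j\ge\tau/2\}\ge2\eta,\qquad \eta:=\frac{\tau}{4D}.\tag{4.4}
$$

Take $c_1,n_0$ from Lemma 3.2 with $A'=6A/\eta$.

**Choice of scale.** Let $r_0\le1/(2d)$ be small enough for the two requirements marked below. Both depend only on $d,m,A,\tau$. Set

$$h_0=\frac{r_0}{2n_0},\qquad r_*=\max\Big\{n_0h,\ \frac{r_0}{2\sqrt\beta}\Big\},\qquad r=\frac1{\lfloor1/r_*\rfloor}.$$

Then $r_*\le r\le2r_*\le r_0$, and

$$
r/n_0\ge h,\qquad r\ge\tfrac12r_0\beta^{-1/2},\qquad\beta r^2\le1+4n_0^2\beta h^2.\tag{4.5}
$$

Apply Lemma 3.1. Among its remaining boxes, keep those that meet $\{j\ge\tau/2\}$. By (4.4), they have total $\pi_0$-mass at least $\eta$.

**The estimate on one box.** Let $U\times V$ be a kept box with lower corner $z$. Our first requirement on $r_0$ is $2D\sqrt{2d}\,r_0\le\tau/4$, which gives $j(z)\ge\tau/4$.

Let $P$ be the Taylor polynomial of degree $m$ of $\zeta\mapsto w(z+r\zeta)$ at zero. Then

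$$
\|P\|_{\rm mix}\ge\frac{\sqrt\tau}{2\,m!}\,r^m,\qquad
\sup_{\zeta\in\Omega^2}|w(z+r\zeta)-P(\zeta)|\le(\sqrt{2d}\,r)^{m+1}.
$$

Let $\mu_U,\nu_V$ be the normalized restrictions of $\mu_0,\nu_0$ to $U,V$. Since $r/n_0\ge h$, they give each subcube of side $r/n_0$ mass at most

$$\frac{A(r/n_0)^d}{\eta r^d/6}=A'n_0^{-d}.$$

Lemma 3.2 therefore applies after rescaling. Draw $X,X'\sim\mu_U$ and $Y,Y'\sim\nu_V$ independently. With probability at least $1/2$,

$$
|\Box w|\ge\frac{c_1\sqrt\tau}{2\,m!}\,r^m-4(\sqrt{2d}\,r)^{m+1}\ge4c_2r^m,
\qquad c_2:=\frac{c_1\sqrt\tau}{16\,m!}.
$$

The last inequality, for all $r\le r_0$, is our second requirement on $r_0$.

Since $\Box(w-G)=\Box w$, on this event at least one corner of the rectangle lies in

$$E=\{|w-G|\ge c_2r^m\}.$$

Each corner has law $\mu_U\otimes\nu_V$, so $(\mu_U\otimes\nu_V)(E)\ge1/8$. The oscillation bound of Lemma 3.1 gives

$$
\pi_0\big(E\cap(U\times V)\big)\ge\tfrac18e^{-C(1+\beta r^2)}\,\pi_0(U\times V).
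$$

**Summation.** Summing over the kept boxes and using (4.5) proves (4.1). Inserting (4.1) into (2.2) gives $\lambda_{\min}(\mathcal I_\theta)\ge c\,\varepsilon^{-1}\beta^{-m}e^{-C\beta h^2}$, which is (4.2).

On $K$ states, (2.3) and the Cauchy–Schwarz inequality give

$$
|\mathcal J_\theta v|\ge\frac{\|S\Phi v\|_1}{Ka_{\max}\varepsilon}
=\frac1{Ka_{\max}\varepsilon}\int|\rho_{\Phi v}|\,d\pi_\theta .
$$

Another application of (4.1) proves (4.3). ∎

### 4.3 Analytic features

For analytic features, the condition on $\Sigma_m$ follows from identifiability alone.

**Corollary 4.2.** Let $\varphi$ be real analytic near $[0,1]^{2d}$. Suppose no $\varphi_v$ with $v\ne0$ has the form $u(x)+u'(y)$ on that cube. Then there are $m\ge2$ and $\tau_0>0$ such that $\Gamma_m\succeq\tau_0I$ throughout the cube. Hence $\Sigma_m(\pi_\theta)\succeq\frac12\tau_0I$ for all $\theta,\varepsilon$ whenever $\mu(X_0),\nu(Y_0)\ge3/4$.

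In particular, for any absolutely continuous $\mu,\nu$ on $\Omega$, there is $c=c(\varphi,\mu,\nu)>0$ such that

$$
\lambda_{\min}(\mathcal I_\theta)\ge c\,\frac{\varepsilon^{m-1}}{(\varepsilon+|\theta|)^m}
\qquad\text{for all }\theta\in\mathbb R^F,\ \varepsilon>0 .
$$

One can take $m=2$ for the bilinear features $x_ky_l$, and $m$ equal to the largest degree for polynomial features.

**Proof.** The compact sets

$$Z_m=\{(v,z):|v|=1,\ z\in[0,1]^{2d},\ v^\top\Gamma_m(z)v=0\}$$

decrease with $m$. At a point of their intersection, every derivative of $\nabla_x\nabla_y\varphi_v$ would vanish. Analyticity would give $\nabla_x\nabla_y\varphi_v\equiv0$ on the cube, contrary to the hypothesis.

Some $Z_m$ is therefore empty, and compactness gives $\tau_0$. For polynomials, the sequence $Z_m$ is constant once $m$ reaches the degree.

If $\mu(X_0),\nu(Y_0)\ge3/4$, every coupling gives $X_0\times Y_0$ mass at least $1/2$. For absolutely continuous marginals, this can be arranged with $h=0$ by taking $A$ large. Normalize the features and apply Theorem 4.1. ∎

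## 5. T2: Sharpness

### 5.1 Statement

**Theorem 5.1.**

**(a) Exponent and crossover.** For every $d\ge1$ and $m\ge2$, there are analytic features satisfying Assumption 2.1, a parameter $|\theta|\le1$, and $\tau,c,C>0$ with the following property. Let both marginals be uniform on $\{0,h,\dots,1-h\}^d$, where $1/h$ is an integer, or on $\Omega$ if $h=0$. For every such $h$ and every $\varepsilon\le1$,

$$\Sigma_m(\pi_\theta)\succeq\tau I,\qquad\lambda_{\min}(\mathcal I_\theta)\le C\varepsilon^{m-1}e^{-ch^2/\varepsilon}.$$

**(b) A universal upper bound.** Under Assumption 2.1, for all marginals on $\Omega$ and all $\theta\ne0$,

$$\lambda_{\min}(\mathcal I_\theta)\le C_d\,\frac{\varepsilon(1+\log\beta)^2}{|\theta|^2}.$$

**(c) The exact exponent for symmetric instances.** Let $\varphi$ be $C^\infty$ near $[0,1]^{2d}$, and let $\mu=\nu$ be absolutely continuous with support $[0,1]^d$. Suppose $\mathcal C_\theta$ is symmetric, vanishes on the diagonal, and is at least $c_0|x-y|^2$ for some $c_0>0$. Let $m_*$ be the least $m\ge2$ with $\int\Gamma_m(x,x)\,d\mu\succ0$, or $\infty$ if there is none. Then

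$$\lim_{\varepsilon\downarrow0}\frac{\log\lambda_{\min}(\mathcal I_\theta)}{\log\varepsilon}=m_*-1 .$$

By (b) and Corollary 4.2, bilinear features have $\lambda_{\min}(\mathcal I_\theta)=\varepsilon^{1+o(1)}$ for every $\theta\ne0$ and every pair of absolutely continuous marginals on $\Omega$.

### 5.2 Proof

**Part (a).** Let $\omega$ be the period of the sine, and put $\xi=\sin(\omega(x_1-y_1))$. Use the feature $2\gamma\xi^2$ and, if $m\ge3$, the second feature $2\gamma\xi^m$. Here $\gamma>0$ is small enough for Assumption 2.1.

For $0\le s\le1/2$, let $\theta_s$ be the parameter of the cost $\gamma(\xi^2+s\xi^m)$. Then

$$|\theta_s|\le1,\qquad|\theta_s-\theta_0|=s/2,\qquad\tfrac12\gamma\xi^2\le\mathcal C_{\theta_s}\le\tfrac32\gamma\xi^2 .$$

By translation invariance modulo one, the density of $\pi_{\theta_s}$ is a constant multiple of $e^{-\mathcal C_{\theta_s}/\varepsilon}$.

We first check the Gram condition. For a function of $x_1-y_1$, the mixed derivatives include, up to sign, its ordinary derivatives of orders $2,\dots,m$. At a zero of $\xi$, the functions $\xi^2$ and $\xi^m$ vanish to orders exactly $2$ and $m$. Thus $\Gamma_m\succ0$ there, and $\Gamma_m\succeq cI$ on $\{|\xi|\le\delta\}$ for some $\delta\in(0,1)$.

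Every value of the density on $\{|\xi|\le\delta/2\}$ exceeds every value on $\{|\xi|>\delta\}$. The first set has $\mu\otimes\nu$-mass at least $\delta/(2\omega)$. Hence $\pi_{\theta_s}\{|\xi|\le\delta\}\ge c$, and $\Sigma_m(\pi_{\theta_s})\succeq\tau I$ uniformly in $s,h,\varepsilon$.

Next let $t$ be the distance from $x_1-y_1$ to $\frac12\mathbb Z$, so that $4t\le|\xi|\le\omega t$. Comparing Gaussian sums with integrals gives, for each fixed $\lambda>0$,

$$\int e^{-\lambda\xi^2/\varepsilon}\,d(\mu\otimes\nu)\asymp h+\sqrt\varepsilon .$$

On the grid, $\xi\ne0$ implies $|\xi|\ge2h$. Therefore

$$\xi^{2m}e^{-\gamma\xi^2/(2\varepsilon)}\le C\varepsilon^me^{-\gamma h^2/\varepsilon}e^{-\gamma\xi^2/(8\varepsilon)}.$$

Integrating and dividing by the normalizing constant yields

$$
\int\xi^{2m}\,d\pi_{\theta_s}\le C\varepsilon^me^{-\gamma h^2/\varepsilon}.\tag{5.1}
$$

Take $\theta=\theta_0$, $\varphi_v=2\gamma\xi^m$ and $G=0$ in (2.2) to obtain (a).

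**Part (b).** Partition $\Omega$ into cubes of side $1/\lceil\beta\rceil$. The function $\log p(\cdot,y)$ is $2\beta$-Lipschitz. For $x$ in a cube $U$, (3.1) therefore gives $1\ge e^{-2\sqrt d}\mu(U)p(x,y)$. Summing over cubes,

$$
\int\sup_yp(x,y)\,d\mu(x)\le C_d\beta^d.\tag{5.2}
$$

It follows that $\int p\,d\pi_\theta\le C_d\beta^d$. Since $\int p^{-1}d\pi_\theta=1$, also $\int e^{|\log p|}d\pi_\theta\le C_d\beta^d$.

If $Z\ge0$ and $\mathbb Ee^Z\le B$, then $\Pr(Z>\log B+t)\le e^{-t}$. Hence

$$\mathbb EZ^k\le C_k(1+\log B)^k.\tag{5.3}$$

Now take $v=\theta$ and $G=\varepsilon(f+g)$ in (2.2). We get

$$\theta^\top\mathcal I_\theta\theta\le\varepsilon\int(\log p)^2d\pi_\theta\le C_d\,\varepsilon(1+\log\beta)^2.$$

**Part (c).** Multiplying the features by a constant, with the cost fixed, does not affect the limit. We may therefore impose Assumption 2.1 for any given $m$. Constants in this part may depend on the instance.

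By uniqueness, continuity and full support, $p$ is symmetric on the cube. Thus (2.1) gives

$$p(x,y)=e^{-\mathcal C_\theta(x,y)/\varepsilon}\sqrt{p(x,x)p(y,y)}.$$

By (5.2), $\int e^{\mathcal C_\theta/\varepsilon}d\pi_\theta\le\int p(x,x)\,d\mu\le C\beta^d$. Then (5.3) gives, for every integer $k\ge1$,

$$
\int|x-y|^{2k}d\pi_\theta\le C_k\varepsilon^k(1+\log\beta)^k.\tag{5.4}
$$

*Lower bound.* If $m_*<\infty$, (5.4) implies

$$\int\Gamma_{m_*}d\pi_\theta\longrightarrow\int\Gamma_{m_*}(x,x)\,d\mu\succ0.$$

Take $X_0=Y_0=\{d\mu/dx\le A\}$. The mass outside $X_0\times Y_0$ is at most $2\mu(\Omega\setminus X_0)$, uniformly in $\varepsilon$. For large $A$ and all small $\varepsilon$, Theorem 4.1 therefore applies with a fixed $\tau$. It gives $\lambda_{\min}(\mathcal I_\theta)\ge c\varepsilon^{m_*-1}$.

*Upper bound.* By (2.2) and (5.4), it suffices to find, for each finite $k$ with $2\le k\le m_*$, some $v\ne0$ and $G\in\mathcal G$ such that

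$$|\varphi_v-G|\le C|x-y|^k.$$

For $k=2$, take $v=\theta$ and $G=0$. The cost is nonnegative and vanishes on the diagonal, so its gradient vanishes there.

For $k\ge3$, take $v\neq0$ in the kernel of $\int\Gamma_{k-1}(x,x)\,d\mu$. All mixed derivatives of $\varphi_v$ of order at most $k-1$ vanish on the diagonal. The field $x\mapsto(\nabla_x\varphi_v)(x,x)$ consequently has the symmetric Jacobian $(\nabla_{xx}^2\varphi_v)(x,x)$. It is therefore the gradient of a smooth function $u$. Likewise, $(\nabla_y\varphi_v)(y,y)=\nabla u'(y)$ for a smooth $u'$.

The function $w=\varphi_v-u(x)-u'(y)$ has zero gradient on the diagonal. After adjusting a constant, it vanishes there. Differentiating an identity $(\partial_y^\alpha w)(x,x)=0$ along the diagonal gives

$$(\partial_y^{\alpha+e_l}w)(x,x)=-(\partial_{x_l}\partial_y^\alpha w)(x,x).$$

The right side is zero when $1\le|\alpha|\le k-2$. By induction, all $y$-derivatives of $w$ of order less than $k$ vanish on the diagonal. Taylor's theorem in $y$ gives $|w|\le C|x-y|^k$. ∎

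## 6. T3: A Two-Sided Sandwich for Arbitrary Features

### 6.1 Statement

We return to arbitrary features on $K$ states. For $t>0$, let $E_t=\{(i,j):\pi_{ij}\ge t\}$. Let $\mathbb P_t$ be the orthogonal projection onto the arrays in $\mathcal T$ supported on $E_t$. Define the **level-set proxy**

$$W=\int_0^\infty\mathbb P_t\,dt .$$

**Theorem 6.1.** Let $\chi=2K(K-1)^2$. For every positive plan,

$$\boxed{\ W\preceq S\preceq\chi W,\qquad W^2\preceq S^2\preceq\chi^2W^2.\ }\tag{6.1}$$

The factor $\chi$ cannot be replaced by $o(K^3)$. For every feature matrix and every singular value,

$$
\frac{\sigma_k(W\Phi)}{a_{\max}\varepsilon}\le\sigma_k(\mathcal J_\theta)\le\frac{\chi\,\sigma_k(W\Phi)}{a_{\min}\varepsilon},
\qquad
\Phi^\top W\Phi\preceq\varepsilon\mathcal I_\theta\preceq\chi\,\Phi^\top W\Phi .
$$

In particular,

$$
\sigma_{\min}(\mathcal J_\theta)\ge\sup_{t>0}\frac{t}{a_{\max}\varepsilon}\sqrt{\lambda_{\min}(\Phi^\top\mathbb P_t\Phi)}.\tag{6.2}
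$$

The choice $t=\pi_{\min}$ in (6.2) is the core bound of [1]. The proxy $\mathbb P_{\mathcal T}\,\mathrm{diag}(\pi)\,\mathbb P_{\mathcal T}$ proposed there admits no comparison like (6.1). For $K=2$, its nonzero eigenvalue is $1/4$, whereas $\|S\|_{\rm op}\le4\pi_{\min}$.

### 6.2 Proof

**Lower bound.** The projections are nested, so $W^2=\int_0^\infty2t\,\mathbb P_t\,dt$. Also $\mathbb P_tw=\mathbb P_t\rho_w$, whose squared norm is at most $\sum_{e\in E_t}\rho_w(e)^2$. Hence

$$|Ww|^2\le\int_0^\infty2t\sum_{e\in E_t}\rho_w(e)^2\,dt=\sum_e\pi_e^2\rho_w(e)^2=|Sw|^2 .$$

**A bound on each column.** Regard an array as a flow from rows to columns in the complete bipartite graph. Elements of $\mathcal T$ are circulations. For an edge $e$, put $y_e=S\mathbf 1_e/\pi_e\in\mathcal T$. Since $0\le\mathbf 1_e^\top S\mathbf 1_e\le\pi_e$, we have $0\le y_e(e)\le1$.

Away from $e$, this flow has the form $\pi_{ij}(u'_j-u_i)/\pi_e$. It runs in the direction of strictly increasing potential, so each of its directed cycles contains $e$. Decompose it into directed simple cycles with positive weights. The weights sum to $y_e(e)$, and each cycle has at most $2K$ edges. Thus $|y_e|\le\sqrt{2K}$.

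**Upper bound.** Let $\mathsf T$ be a spanning tree of maximum total $\pi$-weight. For each of the $(K-1)^2$ edges $e\notin\mathsf T$, let $z_e\in\mathcal T$ be the alternating $\pm1$ array on its fundamental cycle, with $z_e(e)=1$.

We have $|z_e|^2\le2K$. By maximality, $e$ is a lightest edge of this cycle, so $\mathbb P_tz_e=z_e$ for $t\le\pi_e$.

Choose $G\in\mathcal G$ equal to $w$ on $\mathsf T$. Then $(w-G)(e)=\langle z_e,w\rangle$ off the tree, and therefore

$$Sw=\sum_{e\notin\mathsf T}\pi_e\langle z_e,w\rangle\,y_e.$$

Two applications of the Cauchy–Schwarz inequality give

$$
|Sw|^2\le\chi\sum_{e\notin\mathsf T}\pi_e^2\langle z_e,w\rangle^2
=\chi\int_0^\infty2t\sum_{e\in E_t\setminus\mathsf T}\langle z_e,\mathbb P_tw\rangle^2\,dt
\le\chi^2|Ww|^2 .
$$

This proves the second sandwich in (6.1). The first follows because the matrix square root is monotone. The remaining bounds follow from (2.3), the min–max principle and $W^2\succeq t^2\mathbb P_t$.

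**Optimality of the order.** Both $S$ and $W$ are homogeneous of degree one in $\pi$. Every positive probability array is the entropic plan of the cost $-\varepsilon\log\pi$. We may therefore choose any positive weights.

Give weight $1$ to the edges of a Hamiltonian path $\mathsf T$, and weight $\delta<1$ to the others. Then $W=\delta\,\mathbb P_{\mathcal T}$. Let $w$ alternate between $1$ and $-1$ along the path and vanish elsewhere, so that $w^\top Ww\le2K\delta$.

As $\delta\to0$, the least-squares fit converges to the gauge array equal to $w$ on the path. Hence

$$\frac{w^\top Sw}{\delta}\longrightarrow\sum_{e\notin\mathsf T}\langle z_e,w\rangle^2=\sum_{\substack{3\le l<2K\\ l\text{ odd}}}(2K-l)\,l^2\asymp K^4 .$$

Any admissible $\chi$ is therefore at least $cK^3$. ∎

## 7. T4: Well-Posedness, Convergence and Estimation

### 7.1 Statement

The feature-moment map is bounded, so it cannot be strongly monotone on all of $\mathbb R^F$, as was asked in [1]. Part (a) gives a stability statement that does hold on the whole space.

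**Theorem 7.1.** Assume the hypotheses of Theorem 4.1 at $\theta$.

**(a) Global stability.** Let $\pi'$ be an entropic plan at level $\varepsilon$ with any parameter $\theta'\in\mathbb R^F$. Its marginals may be any measures with the same null sets as $\mu,\nu$. Then

$$\mathrm{TV}(\pi_\theta,\pi')\ge c\,e^{-C\beta h^2}\min\Big\{1,\ \frac{|\theta-\theta'|}{\varepsilon\beta^{m/2}}\Big\}.$$

For the rest of the theorem, let $\varepsilon\le1$ and let $\theta$ lie in the closed unit ball $\Theta$. Put

$$L=C\varepsilon^{1-m/2}e^{Ch^2/\varepsilon},$$

with $C$ large enough in terms of $d,m,A,\tau$. Then $|\theta-\theta'|\le L\,\mathrm{TV}(\pi_\theta,\pi')$ whenever $\theta'\in\Theta$.

**(b) Global convergence.** Suppose the state spaces are finite and $\Sigma_m(\pi_\vartheta)\succeq\tau I$ for all $\vartheta\in\Theta$. The population loss $\ell(\vartheta)=\mathrm{KL}(\pi_\theta\|\pi_\vartheta)$ satisfies

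$$L^{-2}I\preceq\nabla^2\ell\preceq\varepsilon^{-2}I\quad\text{on }\Theta.$$

From any point of $\Theta$, projected gradient descent with step $\varepsilon^2$ multiplies the distance to $\theta$ by at most $1-\varepsilon^2/L^2$ per step.

**(c) Estimation.** There is an estimator $\hat\theta$, using $\mu,\nu,\varepsilon,\varphi$, with the following property. Given $n$ independent pairs from any law $\pi^\star$, with probability at least $1-\delta$,

$$
|\hat\theta-\theta|\le CL\left(\mathrm{TV}(\pi^\star,\pi_\theta)+\sqrt{\frac{F\log(3n/\varepsilon)+\log(2/\delta)}{n}}\right).\tag{7.1}
$$

**(d) Minimax lower bound.** For the family $\theta_s$ in the proof of Theorem 5.1(a), every estimator based on $n$ independent pairs satisfies

$$\sup_{0\le s\le1/2}\mathbb E_{\theta_s}|\hat\theta-\theta_s|\ge c\min\Big\{1,\ \frac{\varepsilon^{1-m/2}e^{ch^2/\varepsilon}}{\sqrt n}\Big\}.$$

Up to a constant, the loss in (b) is the cross-entropy with row weights $a_i$. For fixed $F$ and $h^2\lesssim\varepsilon$, parts (c) and (d) identify the worst-case rate $\min\{1,\varepsilon^{1-m/2}n^{-1/2}\}$ up to a logarithmic factor.

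If each nonzero coordinate of $\theta$ exceeds twice the right side of (7.1) in absolute value, thresholding $\hat\theta$ at that right side recovers the signed support. No irrepresentability condition is needed.

### 7.2 Proof

**Part (a).** By (2.1), $d\pi'/d\pi_\theta=e^Z$, where $Z=(\varphi_{\theta'-\theta}-G)/\varepsilon$ for some $G\in\mathcal G$. Thus

$$2\,\mathrm{TV}(\pi_\theta,\pi')=\int|e^Z-1|\,d\pi_\theta\ge\frac12\int\min\{1,|Z|\}\,d\pi_\theta,$$

and (4.1) gives the first claim. For the second, use $\beta\le2/\varepsilon$ and $2^{-m/2}\varepsilon^{m/2-1}|\theta-\theta'|\le1$.

**Part (b).** The score $\partial_v\log\pi_\vartheta=(\Phi v-G)/\varepsilon$ has mean zero under $\pi_\vartheta$. The two plans have equal marginals, so

$$\nabla\ell(\vartheta)=\Phi^\top(\pi_\vartheta-\pi_\theta)/\varepsilon,\qquad\nabla^2\ell(\vartheta)=\mathcal I_\vartheta/\varepsilon.$$

The lower bound follows from (4.2). The upper bound follows by taking $G=0$ in (2.2).

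The map $\vartheta\mapsto\vartheta-\varepsilon^2\nabla\ell(\vartheta)$ fixes $\theta$, and its derivative has norm at most $1-\varepsilon^2/L^2$ on $\Theta$. Projection onto $\Theta$ is nonexpansive.

**Part (c).** For two plans with marginals $\mu,\nu$, Pinsker's inequality in both directions gives

$$4\,\mathrm{TV}(\pi_\vartheta,\pi_{\vartheta'})^2\le\frac1\varepsilon\int\varphi_{\vartheta-\vartheta'}\,d(\pi_\vartheta-\pi_{\vartheta'})
\le\frac{2|\vartheta-\vartheta'|}{\varepsilon}\,\mathrm{TV}(\pi_\vartheta,\pi_{\vartheta'}).$$

Hence $\mathrm{TV}(\pi_\vartheta,\pi_{\vartheta'})\le|\vartheta-\vartheta'|/(2\varepsilon)$.

Choose an $(\varepsilon/n)$-net $\mathcal N\subset\Theta$ with at most $(3n/\varepsilon)^F$ points. Let $\mathcal A$ consist of the sets $\{p_\vartheta>p_{\vartheta'}\}$ with $\vartheta,\vartheta'\in\mathcal N$. Writing $\hat\pi$ for the empirical law, choose

$$\hat\theta\in\arg\min_{\vartheta\in\mathcal N}\ \max_{E\in\mathcal A}|\pi_\vartheta(E)-\hat\pi(E)|.$$

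By Hoeffding's inequality, with probability at least $1-\delta$,

$$\Delta:=\max_{E\in\mathcal A}|\hat\pi(E)-\pi^\star(E)|\le\sqrt{\frac{\log(2|\mathcal N|^2/\delta)}{2n}} .$$

Let $\vartheta$ be a net point nearest to $\theta$. The total variation distance between $\pi_{\hat\theta}$ and $\pi_\vartheta$ is attained on a set in $\mathcal A$. By the definition of $\hat\theta$, it is at most $2\,\mathrm{TV}(\pi_\vartheta,\pi^\star)+2\Delta$. Consequently,

$$\mathrm{TV}(\pi_{\hat\theta},\pi_\theta)\le2\,\mathrm{TV}(\pi^\star,\pi_\theta)+2\Delta+\frac3{2n}.$$

Part (a) now gives (7.1).

**Part (d).** The laws $\pi_{\theta_s}$ form an exponential family in $s$ with statistic $-\gamma\xi^m/\varepsilon$. By (5.1),

$$\mathrm{KL}(\pi_{\theta_0}\|\pi_{\theta_s})=\int_0^s(s-t)\operatorname{Var}_{\pi_{\theta_t}}(\gamma\xi^m/\varepsilon)\,dt\le Cs^2\varepsilon^{m-2}e^{-\gamma h^2/\varepsilon}.$$

Take $s=c\min\{1,\varepsilon^{1-m/2}e^{\gamma h^2/(2\varepsilon)}n^{-1/2}\}$ with $c$ small. By Pinsker's inequality, the two $n$-sample laws are within $1/2$ in total variation.

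Integrate $|\hat\theta-\theta_0|+|\hat\theta-\theta_s|\ge s/2$ against the minimum of their densities. The two risks sum to at least $s/4$. ∎

## 8. O5: Misspecification

### 8.1 Statement

Estimate (7.1) is stable under misspecification. Dong et al. conjecture a different form of stability: Hölder continuity of the projection

$$Q\longmapsto\arg\min_{Q_\theta}\Big(-\sum_{ij}Q_{ij}\log Q_\theta(i,j)\Big).$$

As a global statement, this is false.

**Observation 8.1.** There is an identifiable model with $K=3$ and $F=1$, and a strictly positive transition operator $Q^\star$, such that no selection of the projection is continuous at $Q^\star$.

### 8.2 Proof

Take $\varepsilon=1$, $a=b=(\frac25,\frac25,\frac15)$, and the single feature $w=(1,-1,0)^\top(1,-1,0)$. Let each row of $Q^\star$ be $\frac1{20}(1,1,18)$. Put

$$\ell(\theta)=-\langle Q^\star,\log Q_\theta\rangle.$$

Since $w\in\mathcal T$, we have $\langle w,\log Q_\theta\rangle=4\theta$. The model is therefore identifiable, and $\min_{ij}Q_\theta(i,j)\to0$ as $|\theta|\to\infty$. Thus the loss is coercive for every strictly positive target. Exchanging the first two columns shows that $\ell$ is even.

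At $\theta=0$, we have $p=1$ and $\partial_\theta\log p=w$. Write $\partial_\theta^2\log p=-G$, with $G\in\mathcal G$. Then $\partial_\theta^2p=w^2-G$ has zero row and column means under $a\otimes b$. This forces

$$G_{ij}=t_i+t_j-\tfrac{16}{25},\qquad t=(\tfrac45,\tfrac45,0).$$

It follows that

$$\ell''(0)=\langle Q^\star,G\rangle=\tfrac85+\tfrac6{25}-\tfrac{48}{25}=-\tfrac2{25}<0 .$$

Hence $\ell$ has global minimizers $\pm\bar\theta$ with $\bar\theta>0$.

For $0<|s|<1/20$, the matrix $Q^\star+sw$ is a positive transition operator with loss $\ell(\theta)-4s\theta$. Comparison with $\pm\bar\theta$ shows that every minimizer is at least $\bar\theta$ when $s>0$, and at most $-\bar\theta$ when $s<0$.

The functional $\langle w,\log(\cdot)\rangle$ is continuous on positive matrices. Along any selection of the projection, it jumps by at least $8\bar\theta$ across $s=0$. No selection is therefore continuous at $Q^\star$. ∎

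The example has more than one projection at $Q^\star$. It leaves open a version of the conjecture restricted to targets with a unique projection.

## 9. Conclusion

For smooth features and spread-out marginals, the conditioning of entropic IOT is polynomial in $\varepsilon$ until $\sqrt\varepsilon$ reaches the resolution of the state space. The optimal worst-case exponent is set by the number of mixed derivatives needed to identify the parameter. For arbitrary features on finitely many states, the level sets of the plan give a two-sided spectral estimate whose loss does not depend on $\varepsilon$.

## References

[1] H. Dong, J. Li, Y. Gong, R. Li, Y. Liu. *Sinkhorn linearization and the spectral proxy: unifying the statistical and algorithmic theory of feature-parameterized inverse optimal transport via a single spectral sandwich.* arXiv:2608.13201.

[2] F. Andrade, G. Peyré, C. Poon. *Sparsistency for inverse optimal transport.* arXiv:2310.05461.

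[3] F. Andrade, G. Peyré, C. Poon. *Learning from samples: inverse problems over measures.* arXiv:2505.07124.

[4] G. Peyré, C. Poon, O. Tron. *Second-order geometry of optimal transport: cost identifiability and stability.* arXiv:2604.22670.

[5] A. Dupuy, A. Galichon. *Personality traits and the marriage market.* J. Political Economy 122 (2014).

[6] W.-T. Chiu, P. Wang, P. Shafto. *Discrete probabilistic inverse optimal transport.* ICML, 2022.

[7] G. Carlier, P. Pegon, L. Tamanini. *Convergence rate of general entropic optimal transport costs.* arXiv:2206.03347.

[8] A. Delalande. *Nearly tight convergence bounds for semi-discrete entropic optimal transport.* AISTATS, 2022.

[9] L. Chizat, A. Delalande, T. Vaškevičius. *Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings.* arXiv preprint, 2024.

[10] A. J. Stromme. *Minimum intrinsic dimension scaling for entropic optimal transport.* arXiv preprint, 2023.

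[11] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, S. Toledo. *Support-graph preconditioners.* SIAM J. Matrix Anal. Appl. 27 (2006).

[12] J. A. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu. *A simple, combinatorial algorithm for solving SDD systems in nearly-linear time.* STOC, 2013.

[13] S. A. Vavasis, Y. Ye. *A primal-dual interior point method whose running time depends only on the constraint matrix.* Math. Programming 74 (1996).

[14] Y. G. Yatracos. *Rates of convergence of minimum distance estimators and Kolmogorov's entropy.* Ann. Statist. 13 (1985).

[15] A. Carbery, J. Wright. *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$.* Math. Res. Lett. 8 (2001).

[16] M. Nutz. *Introduction to entropic optimal transport.* Lecture notes, Columbia University, 2021.
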